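# From Disturbance Response to Optimal State Feedback: Tight Iteration Bounds without Stability Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the discrete-time Linear Quadratic Regulator (LQR) with a positive definite stage cost. Given a stabilizing gain, we solve exactly for the optimal $H$-order disturbance response controller, add its first coefficient to the gain, and repeat. For $H=1$ this is policy iteration. We determine the worst-case number of rounds up to a constant factor, with no dependence on stability margins or on the conditioning of the plant. Let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of the initial cost-to-go matrix relative to the optimal one, and let $D=\sum_i\operatorname{arccosh}(2\kappa_i-1)$. Relative accuracy $\varepsilon\le 1/e$ is reached within $2.5D+\log_2\log(1/\varepsilon)+2$ rounds. For every $H$, when $D\ge1$ and $\varepsilon$ is small, single-input plants can require $1.44D+\log_2\log(1/\varepsilon)-4$ rounds. For large initial error we also obtain the leading constant. If the initial gain is within a factor $\kappa$ of optimal, and $n$, $H$, $\varepsilon$ are fixed, the worst case is $(1+o(1))\,n\log_2\kappa$ rounds as $\kappa\to\infty$.

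## 1. Introduction

The infinite-horizon linear quadratic regulator is the problem

$$
\min_{\{u_t\}}\ C:=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\ell(x_t,u_t)
\quad\text{subject to}\quad x_{t+1}=Ax_t+Bu_t+w_t. \tag{1}
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, the noise $w_t\sim\mathcal N(0,I)$ is independent over time, and $\ell(x,u)=x^\top Qx+u^\top Ru+2u^\top Sx$. We assume throughout that $\ell$ is positive definite and that a stabilizing gain $K_0$ is given.

The solution of (1) is a static gain $K_\star$, but the cost is not convex in the gain. A disturbance response controller (DRC) feeds back the last $H$ disturbances instead, which makes the cost convex (Goulart et al., 2006; Agarwal et al., 2019). Zhang, Zheng, Li and Li (2023) connected the two descriptions. If $L^{(H)}_{\star;1}$ is the first coefficient of the optimal DRC built around $K_0$, then $K_0+L^{(H)}_{\star;1}$ tends to $K_\star$ exponentially in $H$. One convex problem therefore yields a good static gain.

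The rate in their theorem is a stability margin, and the prefactor blows up as that margin shrinks. Slow modes or a poor $K_0$ can make the required order arbitrarily large. A natural remedy is to keep $H$ fixed and use the extracted gain as the next pre-stabilizing gain. We ask how many such rounds are needed, and whether the answer must involve a margin.

**Our contribution.** The worst-case number of rounds is governed by one coordinate-free quantity $D(K)$, which compares the cost-to-go matrices of $K$ and $K_\star$. For every plant, every stabilizing $K$ and every $H$, the gain $K^+=K+L^{(H)}_{\star;1}$ satisfies

$$
D(K^+)\le 2\log\frac{4e^{D(K)/2}+e^{-2D(K)}}{5}
$$

(Theorem 1). A round thus subtracts at least $0.4$ from $D$ when $D\ge1$, and at least squares it when $D\le1$.

Conversely, for every $H$, a chain of integrators with separated time scales follows $D^+=\log\cosh D$ in the limit (Theorem 3). This subtracts at most $\log2$ per round. A second upper bound shows that $\log 2$ is the correct asymptotic rate when the initial error is large (Theorem 2).

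The proof of Theorem 1 follows value iteration from the current cost-to-go matrix down to the optimal one. It rests on two facts:

1. Consecutive greedy gains are close, in a relative sense controlled by the decrease of $D$ (Lemma 6).
2. The function $e^{D/2}$ is a supremum of moduli of holomorphic functions of the gain, so the Schwarz–Pick lemma controls how it changes between close gains (Lemma 7).

**Related Work.** For $H=1$ the iteration is that of Hewer (1971), the discrete-time version of Kleinman (1968). It converges monotonically, and quadratically with a plant-dependent constant. Fazel et al. (2018) bound the number of iterations by a multiple of $\log(1/\varepsilon)$ that is proportional to the norm of the optimal state covariance. The bound of Krauth et al. (2019) is proportional to a condition number. For $H>1$ a round is a lookahead Newton step in the sense of Bertsekas (2022), and Li et al. (2022) give plant-dependent error bounds for it. We are not aware of an earlier matching pair of bounds in terms of the initial suboptimality alone.

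Several ingredients are classical. Stability of the gains along a decreasing Riccati recursion is due to Bitmead et al. (1985). The residual computation in Lemma 6 is a Chandrasekhar-type recursion (Morf et al., 1974). The inequality in that lemma is modeled on the bound of an impulse response by the sum of Hankel singular values (Glover et al., 1988). Heron's square-root iteration also underlies Newton's method for spectral factorization (Wilson, 1969), and error halving is known for certain critical Riccati equations (Guo and Lancaster, 1998).

## 2. Preliminaries and Problem Setup

We write $\|\cdot\|$ for the spectral norm and $|x|_X^2=x^*Xx$. Logarithms are natural unless a base is shown. For a scalar $t$, the expression $X+t$ means $X+tI$.

### 2.1 State-feedback controllers

For a stabilizing gain $K$, let $|x|^2_{P_K}$ be the total noise-free cost of $u=Kx$ from the initial state $x$. Then $C(K)=\operatorname{tr}P_K$. For $P\succeq0$, define the Riccati map $\mathcal R$ and its minimizing (greedy) gain by

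$$
|x|^2_{\mathcal R(P)}=\min_u\big\{\ell(x,u)+|Ax+Bu|_P^2\big\},\qquad
\mathcal K(P)=-(R+B^\top PB)^{-1}(B^\top PA+S).
$$

The optimal cost-to-go matrix $P_\star\succ0$ is a fixed point of $\mathcal R$. The gain $K_\star=\mathcal K(P_\star)$ is stabilizing, and $P_K\succeq P_\star$ for every stabilizing $K$ (Anderson and Moore, 2007).

### 2.2 Disturbance response controllers

Given a stabilizing $K$ and an order $H\ge1$, the DRC problem is

$$
\min_{L_1,\dots,L_H}C\quad\text{subject to}\quad u_t=Kx_t+L_1w_{t-1}+\dots+L_Hw_{t-H}. \tag{2}
$$

Let $L^{(H)}_{\star;1}(K)$ be the first coefficient of its minimizer. We study the iteration

$$
K_{k+1}=K_k+L^{(H)}_{\star;1}(K_k). \tag{3}
$$

Let $N_\varepsilon$ be the first $k$ with $P_{K_k}\preceq(1+\varepsilon)P_\star$. This condition says that $K_k$ is within a factor $1+\varepsilon$ of optimal for every noise covariance. In particular, it gives $C(K_k)\le(1+\varepsilon)C(K_\star)$.

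## 3. Main Results

**Definition (distance to optimality).** For a stabilizing $K$, let $\kappa_1(K)\ge\dots\ge\kappa_n(K)\ge1$ be the eigenvalues of $P_\star^{-1}P_K$, and put

$$
D(K):=\sum_{i=1}^n\operatorname{arccosh}(2\kappa_i-1)=2\sum_{i=1}^n\log\big(\sqrt{\kappa_i}+\sqrt{\kappa_i-1}\big).
$$

The second expression gives

$$
\sum_i\log\kappa_i\le D\le\sum_i\log(4\kappa_i),\qquad D\le2\sum_i\sqrt{\kappa_i-1}. \tag{4}
$$

### 3.1 Upper bounds

**Theorem 1 (Main Result).** *For every stabilizing $K$ and every $H\ge1$, the gain $K^+=K+L^{(H)}_{\star;1}(K)$ is stabilizing, and*

$$
D(K^+)\le\varphi(D(K)),\qquad \varphi(D):=2\log\frac{4e^{D/2}+e^{-2D}}5. \tag{5}
$$

*Consequently, for $0<\varepsilon\le1/e$,*

$$
N_\varepsilon\le 2.5\,D(K_0)+\log_2\log(1/\varepsilon)+2. \tag{6}
$$

**Remark (what the bound depends on).** No stability margin, system norm or input dimension appears in (6). The state dimension enters only as the number of terms in $D$. The bound is therefore uniform over any family of plants for which $\sum_i\sqrt{\kappa_i-1}$ is bounded.

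If $\ell(x,u)\ge\lambda(|x|^2+|u|^2)$, then $P_\star\succeq\lambda I$, and (4) gives the computable estimate $D(K_0)\le n\log\frac{4C(K_0)}{n\lambda}$.

When the initial error is large, each round removes essentially one bit of the determinant ratio.

**Theorem 2 (Leading constant).** *Let $\Gamma=\log_2\det(P_\star^{-1}P_{K_0})$. There is an absolute constant $c$ such that, for every $H\ge1$ and $0<\varepsilon\le1/e$,*

$$
N_\varepsilon\le\Gamma+c\,n\log(2n+\Gamma)+\log_2\log(1/\varepsilon).
$$

### 3.2 Matching lower bounds

**Theorem 3 (Slow instances).** *Fix $n,H\ge1$ and $\kappa_1\ge\dots\ge\kappa_n\ge1$. There are single-input problems with $n$ states and stabilizing initial gains, indexed by small $h>0$, with the following property. As $h\to0$, we have $\kappa_i(K_0)\to\kappa_i$ for each $i$ and $D(K_k)\to D_k$ for each $k$, where*

$$
D_{k+1}=\log\cosh D_k .
$$

Now fix $H$ and $\kappa_1\ge\dots\ge\kappa_n>1$. Let $N^{\max}_\varepsilon$ be the largest value of $N_\varepsilon$ over all problems with $n$ states and all stabilizing $K_0$ with $\kappa_i(K_0)\le\kappa_i$ for every $i$.

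**Corollary 4 (Worst-case number of rounds).** *Let $D=\sum_i\operatorname{arccosh}(2\kappa_i-1)$ and $0<\varepsilon\le1/e$.*

*(i) If $D\ge1$ and $\varepsilon\le n^{-4}$, then*

$$
\frac{D}{\log2}-4\ \le\ N^{\max}_\varepsilon-\log_2\log(1/\varepsilon)\ \le\ 2.5\,D+2 .
$$

*(ii) Fix $\varepsilon$ and let every $\kappa_i$ equal $\kappa\ge2$. Then $N^{\max}_\varepsilon=\Theta(n\log\kappa)$, uniformly in $n$, $\kappa$ and $H$. If $\log\kappa/\log(2n)\to\infty$, then $N^{\max}_\varepsilon=(1+o(1))\,n\log_2\kappa$.*

Thus a larger fixed order $H$ does not improve the worst-case growth rate.

The corollary also locates the start of quadratic convergence. When every $\kappa_i$ equals $\kappa\le2$, the distance $D$ is of order $n\sqrt{\kappa-1}$. For small $\varepsilon$, the worst-case number of rounds beyond $\log_2\log(1/\varepsilon)$ therefore stays bounded exactly when $\kappa-1=O(n^{-2})$.

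**Remark (the remaining gap).** The two coefficients of $D$ in (i) differ by a factor smaller than $1.74$. We do not know whether $\varphi$ in (5) can be replaced by $\log\cosh$. By Theorem 3, no smaller continuous function is possible.

## 4. Proofs

This section proves Theorem 1. Theorem 2 is proved in Appendix A, and Theorem 3 and Corollary 4 in Appendix B.

### 4.1 Explicit solution for problem (2)

**Lemma 5.** $K+L^{(H)}_{\star;1}(K)=\mathcal K\big(\mathcal R^{H-1}(P_K)\big)$.

*Proof.* The noise is white with identity covariance. The cost in (2) is therefore the sum over $i$ of the total cost of the response to the impulse $w_0=e_i$.

In this response $x_1=e_i$. The inputs $u_1,\dots,u_H$ correspond bijectively to the $i$th columns of $L_1,\dots,L_H$, and the cost after time $H$ is $|x_{H+1}|^2_{P_K}$. Each column thus solves an $H$-step problem with terminal matrix $P_K$. By dynamic programming, its unique optimal first input is $\mathcal K(\mathcal R^{H-1}(P_K))e_i$. This input equals $(K+L_1)e_i$. ∎

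We now normalize. Replace $x$ by $P_\star^{1/2}x$ and $u$ by $v=(R+B^\top P_\star B)^{1/2}(u-K_\star x)$. Write the noise-free dynamics in these variables as $x^+=Fx+Gv$, where $F$ is stable. The Riccati equation becomes

$$
|Fx+Gv|^2=|x|^2+|v|^2-\ell,\qquad\text{and hence}\qquad FF^\top+GG^\top\preceq I. \tag{7}
$$

Represent $P\succeq P_\star$ by its excess $X=P_\star^{-1/2}PP_\star^{-1/2}-I$. By (7), the map $\mathcal R$ becomes

$$
|x|^2_{\mathcal TX}=\min_v\big\{|v|^2+|Fx+Gv|_X^2\big\}.
$$

Also by (7), the excess $X_J$ of a stabilizing gain $v=Jx$ satisfies $|x|^2_{X_J}=\sum_{t\ge0}|v_t|^2$. For any $X\succeq0$ we put $D(X)=\operatorname{tr}\operatorname{arccosh}(I+2X)$. This agrees with the earlier definition and is monotone in $X$.

Call $X\succeq0$ a *supersolution* if $\mathcal TX\preceq X$. Every $X_J$ is one. Since $\mathcal T$ is monotone, it maps supersolutions to supersolutions. Moreover $\mathcal T^jX\preceq(F^j)^\top XF^j\to0$.

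For a supersolution $X$, let $J$ be its greedy gain and define

$$
\Omega=I+G^\top XG,\qquad E=(X-\mathcal TX)^{1/2},\qquad r(X)=\|EG\,\Omega^{-1/2}\|.
$$

Completing the square gives

$$
|v|^2+|Fx+Gv|_X^2-|x|_X^2=|v-Jx|^2_\Omega-|Ex|^2. \tag{8}
$$

Identities (7) and (8) also hold for complex vectors.

### 4.2 Relationship between consecutive greedy gains

Let $\tau$ have the arcsine density $1/(\pi\sqrt{\tau(1-\tau)})$ on $(0,1)$. For $x>0$ we have $\mathbb E(x+\tau)^{-1}=(x(x+1))^{-1/2}$, which is the derivative of $\operatorname{arccosh}(1+2x)$. Hence

$$
D(X)=\mathbb E\log\det(I+X/\tau). \tag{9}
$$

**Lemma 6.** *Let $X$ be a supersolution and $d=D(X)-D(\mathcal TX)$. Then $r(X)\le1-e^{-d}$. If $J_1,\Omega_1,E_1$ are the matrices associated with $\mathcal TX$, then*

$$
|(J-J_1)x|_{\Omega_1}\le r(X)\,|E_1x|\qquad\text{for all }x. \tag{10}
$$

*Proof.* For $0<s<1$, let $\varrho(s)=\det(\mathcal TX+s)/\det(X+s)$. We estimate this ratio in two ways. Since $\mathcal TX=X-E^\top E$,

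$$
\varrho(s)=\det\big(I-E(X+s)^{-1}E^\top\big). \tag{11}
$$

Next put $Y=X^{1/2}GG^\top X^{1/2}$, so that $\mathcal TX=F^\top X^{1/2}(I+Y)^{-1}X^{1/2}F$. By (7), $X^{1/2}FF^\top X^{1/2}\preceq X-Y$. Therefore

$$
\det(\mathcal TX+s)=\frac{\det\big(s(I+Y)+X^{1/2}FF^\top X^{1/2}\big)}{\det(I+Y)}
\le\frac{\det\big(X+s-(1-s)Y\big)}{\det\Omega}.
$$

Dividing by $\det(X+s)$ gives

$$
\varrho(s)\le\frac{\det\big(I-(1-s)G^\top X(X+s)^{-1}G\big)}{\det\Omega}
=\det\big(I-\Omega^{-1/2}G^\top X(X+1)(X+s)^{-1}G\,\Omega^{-1/2}\big). \tag{12}
$$

The right sides of (11) and (12) have the form $\det(I-Z)$ with $0\preceq Z\preceq I$. In (12) this uses $\|G\|\le1$. Such a determinant is at most $1-a^\top Za$ for every unit vector $a$.

By (9) and Jensen's inequality, $e^{-d}\le\mathbb E\varrho(\tau)$. With $M=(X(X+1))^{1/2}$, averaging (11) and (12) therefore yields

$$
\|EM^{-1/2}\|^2\le1-e^{-d},\qquad\|M^{1/2}G\,\Omega^{-1/2}\|^2\le1-e^{-d}.
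$$

If $X$ is singular, negative powers of $M$ are taken on its range. This is legitimate because $E$ vanishes on $\ker X$. Multiplying the two bounds gives $r(X)\le1-e^{-d}$.

For (10), let $\rho=EG\Omega^{-1/2}$, $\nu=\Omega^{1/2}(v-Jx)$ and $y=E(F+GJ)x$. By (8),

$$
|v|^2+|Fx+Gv|^2_{\mathcal TX}-|x|^2_{\mathcal TX}=|\nu|^2-|y+\rho\nu|^2 .
$$

The left side also equals $|v-J_1x|^2_{\Omega_1}-|E_1x|^2$. Minimizing over $\nu$ gives

$$
|E_1x|^2=y^\top(I-\rho\rho^\top)^{-1}y\le \frac{|y|^2}{1-r(X)^2}.
$$

Setting $\nu=0$ gives $|(J-J_1)x|^2_{\Omega_1}=|E_1x|^2-|y|^2\le r(X)^2|E_1x|^2$. ∎

The next lemma shows that a gain close to the greedy gain achieves a definite fraction of its improvement.

**Lemma 7.** *Let $X$ be a supersolution with greedy gain $J$. Suppose that $|(\tilde J-J)x|_\Omega\le r|Ex|$ for all $x$, where $0\le r<1$, and put $q=\frac{1-r}{1+r}$. Then $J$ and $\tilde J$ are stabilizing, $X_J\preceq X$, and*

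$$
X-X_{\tilde J}\succeq q\,(X-X_J), \tag{13}
$$

$$
e^{D(X)/2}-e^{D(X_{\tilde J})/2}\ge q\,\big(e^{D(X)/2}-e^{D(X_J)/2}\big). \tag{14}
$$

*Proof.* For complex $|z|\le1$, put $J_z=J+(z/r)(\tilde J-J)$, or $J_z=J$ if $r=0$. The right side of (8) is nonpositive for $v=J_zx$. Adding (7) shows that $|x|^2_{I+X}$ decreases by at least $\ell$ at each step under $J_z$. These gains are therefore uniformly exponentially stabilizing.

It follows that the operator

$$
O(z):\mathbb C^n\to\ell^2,\qquad O(z)x=\big(J_z(F+GJ_z)^tx\big)_{t\ge0},
$$

is holomorphic in $z$. Summing (8) along trajectories gives $O(z)^*O(z)\preceq X$. At $z=0$ and $z=r$, this product equals $X_J$ and $X_{\tilde J}$ respectively.

Let $g$ be holomorphic on the unit disc with $|g|\le b$. The Schwarz–Pick lemma implies

$$
b-|g(r)|\ge q\,(b-|g(0)|). \tag{15}
$$

For (13), fix $x$ and choose a unit vector $a$ with $\langle O(r)x,a\rangle=|O(r)x|$. Apply (15) to $g(z)=\langle O(z)x,a\rangle^2$ with $b=|x|_X^2$, noting that $|g(0)|\le|x|^2_{X_J}$.

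For (14), take the polar decomposition $O(r)=U\Sigma$. Put $\Lambda=\Sigma+(I+\Sigma^2)^{1/2}$ and

$$
g(z)=\det\big(2\Lambda(I+\Lambda^2)^{-1}\big)\,\det\big(I+\Lambda U^*O(z)\big).
$$

The inequalities of Weyl and Horn (Bhatia, 1997, Chapters II–III) give

$$
|\det(I+Y_1Y_2)|\le\prod_i\big(1+\sigma_i(Y_1)\sigma_i(Y_2)\big)
$$

for square matrices, with singular values in decreasing order. For scalars $\lambda>0$ and $\sigma\ge0$, the Cauchy–Schwarz inequality gives

$$
\frac{2\lambda(1+\lambda\sigma)}{1+\lambda^2}=\sigma+\frac{2\lambda+(\lambda^2-1)\sigma}{1+\lambda^2}\le\sigma+\sqrt{1+\sigma^2},
$$

with equality when $\lambda=\sigma+\sqrt{1+\sigma^2}$. Writing $\sigma_i$ for the singular values of $O(z)$, we obtain

$$
|g(z)|\le\prod_i\Big(\sigma_i+\sqrt{1+\sigma_i^2}\Big)=e^{D(O(z)^*O(z))/2}\le e^{D(X)/2}.
$$

The first inequality is an equality at $z=r$. Now (15) with $b=e^{D(X)/2}$ gives (14). ∎

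### 4.3 Proof of Theorem 1

Let $X_0$ be any supersolution, and put $X_j=\mathcal T^jX_0$. Let $V_j$ be the excess of the greedy gain for $X_j$. Define

$$
d_j=D(X_j)-D(X_{j+1}),\qquad \omega_j=e^{(D(V_j)-D(X_j))/2}\le1 .
$$

By (10), Lemma 7 applies to $X_{j+1}$ with $r=r(X_j)$ and with $\tilde J$ the greedy gain for $X_j$. Lemma 6 gives $q\ge(1-r)^2\ge e^{-2d_j}$. Hence (14) yields

$$
\omega_j\le e^{-d_j/2}\big(1-e^{-2d_j}(1-\omega_{j+1})\big).
$$

The arithmetic–geometric mean inequality gives $e^{-d/2}\le\frac45+\frac15e^{-5d/2}$. Therefore

$$
\omega_j-\tfrac45\le e^{-5d_j/2}\big(\omega_{j+1}-\tfrac45\big).
$$

Iterate this inequality, and use $\omega_j\le1$ and $D(X_j)\to0$. The result is $\omega_0\le\frac45+\frac15e^{-5D(X_0)/2}$, that is, $D(V_0)\le\varphi(D(X_0))$.

Now take for $X_0$ the excess of $\mathcal R^{H-1}(P_K)$. By Lemma 5 its greedy gain is $K^+$, which is stabilizing by Lemma 7. Also $D(X_0)\le D(K)$. Direct differentiation gives $\varphi(0)=\varphi'(0)=0$ and $0\le\varphi''\le2$ on $[0,\infty)$. Thus $\varphi$ is increasing, which proves (5). The same facts give $\varphi(D)\le D^2$.

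It remains to count rounds. For $D\ge1$,

$$
D-\varphi(D)=2\log\frac5{4+e^{-5D/2}}\ge0.4 .
$$

So $D\le1$ after at most $2.5D(K_0)$ rounds. Two more rounds give $D\le0.6^2<1/e$. After $j$ further rounds, $D\le\exp(-2^j)$, and

$$
\kappa_1-1\le\sinh^2(D/2)\le D^2\le\exp(-2^{j+1}).
$$

Taking $j=\lfloor\log_2\log(1/\varepsilon)\rfloor$ proves (6). ∎

## 5. Numerical example

Take $n=20$ and $\kappa_i=\cosh^2(0.1)\approx1.01$ for all $i$, so that $D=4$. The initial gain is then within about one percent of optimal from every initial state. The table evaluates the two scalar recursions of Theorems 1 and 3. It is not a simulation.

| Round $k$ | 0 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Upper bound on $D(K_k)$ for every plant | 4 | 3.11 | 2.22 | 1.33 | 0.51 |
| Limit of $D(K_k)$ for the slow instances | 4 | 2.62 | 1.26 | 0.19 | 0.00017 |

Despite the accurate start, the slow instances spend several rounds in the linear phase. By the limit formulas of Appendix B, their excess cost from the worst initial state is still $0.87\%$ after four rounds.

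## 6. Conclusion

Repeated extraction of the first DRC coefficient reaches the optimal state feedback gain in a number of rounds bounded by the initial suboptimality and the target accuracy alone. The distance $D$ determines the worst case up to a constant factor, and for large initial error the leading term is $\log_2\det(P_\star^{-1}P_{K_0})$. These statements hold for every order $H$, and in particular for policy iteration. Whether $D(K^+)\le\log\cosh D(K)$ holds for every plant remains open.

## References

- Agarwal, N., Bullins, B., Hazan, E., Kakade, S., and Singh, K. (2019). Online control with adversarial disturbances. arXiv:1902.08721.
- Anderson, B.D.O. and Moore, J.B. (2007). *Optimal Control: Linear Quadratic Methods*. Dover.
- Bertsekas, D. (2022). *Lessons from AlphaZero for Optimal, Model Predictive, and Adaptive Control*. Athena Scientific.
- Bhatia, R. (1997). *Matrix Analysis*. Springer.
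- Bitmead, R.R., Gevers, M.R., Petersen, I.R., and Kaye, R.J. (1985). Monotonicity and stabilizability properties of solutions of the Riccati difference equation. *Systems & Control Letters*, 5(5), 309–315.
- Fazel, M., Ge, R., Kakade, S., and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. arXiv:1801.05039.
- Glover, K., Curtain, R.F., and Partington, J.R. (1988). Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.*, 26(4).
- Goulart, P.J., Kerrigan, E.C., and Maciejowski, J.M. (2006). Optimization over state feedback policies for robust control with constraints. *Automatica*, 42(4).
- Guo, C.-H. and Lancaster, P. (1998). Analysis and modification of Newton's method for algebraic Riccati equations. *Math. Comp.*, 67.
- Hewer, G. (1971). An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Trans. Automat. Control*, 16(4), 382–384.
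- Kleinman, D. (1968). On an iterative technique for Riccati equation computations. *IEEE Trans. Automat. Control*, 13(1).
- Krauth, K., Tu, S., and Recht, B. (2019). Finite-time analysis of approximate policy iteration for the linear quadratic regulator. arXiv:1905.12842.
- Li, Y., Karapetyan, A., Lygeros, J., Johansson, K.H., and Mårtensson, J. (2022). Performance bounds of model predictive control for unconstrained and constrained linear quadratic problems and beyond. arXiv:2211.06187.
- Morf, M., Sidhu, G.S., and Kailath, T. (1974). Some new algorithms for recursive estimation in constant, linear, discrete-time systems. *IEEE Trans. Automat. Control*, 19(4).
- Wilson, G. (1969). Factorization of the covariance generating function of a pure moving average process. *SIAM J. Numer. Anal.*, 6(1).
- Zhang, R., Zheng, Y., Li, W., and Li, N. (2023). On the relationship of optimal state feedback and disturbance response controllers. arXiv:2304.03831.

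## Appendix A. Proof of Theorem 2

We keep the normalization of Section 4. Fix $0<\eta\le1/6$, and put

$$
\theta=\tfrac12+\eta,\qquad t=\Big(\frac{\eta^2}{13n}\Big)^2 .
$$

We will show that each round nearly halves $\det(X+t)$ until $X\preceq tI$. The first step sharpens Lemma 6 in the case where no direction is halved.

**Lemma 8.** *Let $X$ be a supersolution, and let $V$ be the excess of its greedy gain. If $V+t\succeq\theta(X+t)$, then*

$$
r(X)\le\frac{6\sqrt t}{\eta}\,d,\qquad\text{where } d:=D(X/t)-D\big((\mathcal TX)/t\big).
$$

*Proof.* Put $Z=X+t$ and $Z'=V+t$. Define

$$
\beta=\operatorname{tr}(G^\top XG),\qquad\mu=\operatorname{tr}(G^\top XZ^{-1}G),\qquad \gamma=\log\det\Omega .
$$

*Step 1: a determinant inequality.* The greedy input satisfies $v=-G^\top Xx^+$. Hence $x^+=\Psi^{-1}Fx$, where $\Psi=I+GG^\top X$ and $\det\Psi=\det\Omega$. The Lyapunov equation for $V$ reads

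$$
V=F^\top\Psi^{-\top}(V+XGG^\top X)\Psi^{-1}F .
$$

Since $\|F\|\le1$, deleting the factors $F$ can only increase the eigenvalues. Using also $G^\top G\preceq I$, we get

$$
e^{2\gamma}\det Z'\le\det\big(V+XGG^\top X+t\Psi^\top\Psi\big)\le\det(Z'+\Xi), \tag{16}
$$

where $\Xi=(1+t)XGG^\top X+t(XGG^\top+GG^\top X)$.

*Step 2: $G^\top XG$ is small.* Let $t'=t/(1+t)$. Then $\Xi\preceq(1+t)(X+t')GG^\top(X+t')$ and $Z'\succeq\theta(X+t')$. So (16) gives

$$
2\gamma\le\log\det\Big(I+\frac{(1+t)G^\top XG+tG^\top G}{\theta}\Big)\le\frac{(1+t)\gamma+tn}{\theta}.
$$

The last step uses concavity of $\log\det$, Bernoulli's inequality, and $\operatorname{tr}G^\top G\le n$. Hence $\gamma\le tn/\eta$, and $\|G^\top XG\|\le e^\gamma-1\le\eta$. In particular $\Omega\preceq2I$ and $2\gamma\ge(2-\eta)\beta$.

*Step 3: a bound on $\beta$.* Inequality (16) also gives

$$
2\gamma\le\operatorname{tr}(Z'^{-1}\Xi)\le\frac{1+t}{\theta}\,\beta+2t\operatorname{tr}(G^\top XZ'^{-1}G).
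$$

Let $\Delta=Z'^{-1}-Z^{-1}$. We have $0\preceq Z-Z'\preceq Z/2$ and $Z-Z'\preceq X$, so $0\preceq\Delta\preceq2Z^{-1}XZ^{-1}$. It follows that

$$
\operatorname{tr}(G^\top X\Delta XG)\le2\beta,\qquad\operatorname{tr}(G^\top\Delta G)\le2\mu/t .
$$

Since $(1+t)/\theta\le2-2\eta$, the Cauchy–Schwarz inequality now gives

$$
\eta\beta\le2t\mu+4\sqrt{t\mu\beta}\le2t\mu+\frac{\eta\beta}2+\frac{8t\mu}\eta .
$$

Thus $\beta\le17t\mu/\eta^2$.

*Step 4: a bound on $r(X)$.* Let $M_t=(X(X+t))^{1/2}$, so that $\mathbb E(X+t\tau)^{-1}=M_t^{-1}$ on the range of $X$. By (9), $d=-\mathbb E\log\varrho(t\tau)$. Apply $-\log\det(I-Y)\ge\operatorname{tr}Y$ to (11) and (12), and use $\Omega\preceq2I$. This gives

$$
\operatorname{tr}(EM_t^{-1}E^\top)\le d,\qquad\mu\le\operatorname{tr}(G^\top XM_t^{-1}G)\le2d .
$$

Finally, $M_t\preceq X+tXM_t^{-1}$ and $\Omega\succeq I$. Therefore

$$
r(X)^2\le\operatorname{tr}(EM_t^{-1}E^\top)\operatorname{tr}(G^\top M_tG)\le d(\beta+2td)\le\frac{36\,t\,d^2}{\eta^2}.\qquad∎
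$$

**Lemma 9.** *Let $X$ and $V$ be a supersolution and the excess of its greedy gain. Then either $X\preceq tI$, or $\det(V+t)\le(\frac12+2\eta)\det(X+t)$.*

*Proof.* Suppose the determinant inequality fails. Since $V\preceq X$, every eigenvalue of $(X+t)^{-1}(V+t)$ then exceeds $\frac12+2\eta$. Hence

$$
X-V\preceq(\tfrac12-2\eta)(X+t).
$$

Define $X_j$ and $V_j$ as in Section 4.3, with $X_0=X$, and let $r_j=r(X_j)$. By (10) and (13),

$$
X_{j+1}-V_j\succeq\frac{1-r_j}{1+r_j}(X_{j+1}-V_{j+1})\succeq0 .
$$

Adding $X-X_{j+1}\succeq0$ gives $X-V_j\succeq(1-2r_j)(X-V_{j+1})$.

We prove by induction on $j$ that $\sum_{i<j}r_i\le\eta$. If this holds for $j$, then for all $i\le j$,

$$
X-V_i\preceq\frac{X-V}{1-2\eta}\preceq(\tfrac12-\eta)(X+t). \tag{17}
$$

Thus $V_i+t\succeq\theta(X+t)\succeq\theta(X_i+t)$, and Lemma 8 applies to $X_0,\dots,X_j$. Also $X_{j+1}+t\succeq V_j+t\succeq\frac12(X+t)$. By (4), this implies $D(X/t)-D(X_{j+1}/t)\le n\log8$. Summing the bounds of Lemma 8 gives

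$$
\sum_{i\le j}r_i\le\frac{6\sqrt t}{\eta}\,n\log8\le\eta ,
$$

which completes the induction.

So (17) holds for every $i$. Since $V_i\to0$, we obtain $X\preceq\frac12(X+t)$, that is, $X\preceq tI$. ∎

*Proof of Theorem 2.* Let $X^{(k)}$ be the excess of $K_k$, and let $N$ be the first $k$ with $X^{(k)}\preceq tI$. By Lemma 5, $K_{k+1}$ is greedy for $\mathcal T^{H-1}X^{(k)}$, and

$$
X^{(k+1)}\preceq\mathcal T^{H-1}X^{(k)}\preceq X^{(k)} .
$$

If $k+1<N$, Lemma 9 therefore gives $\det(X^{(k+1)}+t)\le(\frac12+2\eta)\det(X^{(k)}+t)$. These determinants are at least $t^n$, and the first is at most $2^\Gamma$. Hence

$$
(N-1)\big(1-\log_2(1+4\eta)\big)\le\Gamma+n\log_2(1/t).
$$

Choose $\eta=n/(12(n+\Gamma))$. Then $(1-\log_2(1+4\eta))^{-1}\le1+12\eta\le2$, so

$$
N\le\Gamma+n+1+2n\log_2(1/t)\le\Gamma+c\,n\log(2n+\Gamma).
$$

By (4), $D(K_N)\le2n\sqrt t\le1/e$. As in Section 4.3, at most $\log_2\log(1/\varepsilon)$ further rounds are needed. ∎

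## Appendix B. Lower bounds

*Proof of Theorem 3.* In this proof, subscripts on $x$ denote coordinates. Write $x_0=u$ and $\xi=(x_0,\dots,x_n)$. Consider the plant and cost

$$
x_j^+=x_j+h^jx_{j-1}\quad(1\le j\le n),\qquad
\ell=\xi^\top W\xi:=(1-\sqrt h)\Big(\sum_{j=0}^n(-1)^jx_j\Big)^2+\sqrt h\,|\xi|^2 .
$$

The matrix $W$ has unit diagonal, satisfies $W\succeq\sqrt h\,I$, and has $W_{j-1,j}\to-1$.

We consider gains $u=-\sum_{j=1}^nf_jx_j$ with all $f_j>0$, and put $f_0=1$. The estimates below are uniform for $f$ in compact subsets of the positive orthant.

*Step 1: the cost of a gain.* Parameterize a symmetric matrix $P$ by $P_{ij}=h^{-i}\Pi_{ij}$ for $i\le j$. Then

$$
\mathcal Q_P(\xi):=\ell+(x^+)^\top Px^+-x^\top Px
=\xi^\top W\xi+2\sum_{i\le j}\Pi_{ij}\,x_{i-1}x_j+O\big(h\|\Pi\|\,|\xi|^2\big).
$$

The Lyapunov equation says that $\mathcal Q_P$ vanishes on the hyperplane $\sum_{j=0}^nf_jx_j=0$. This is a square linear system for $\Pi$.

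First omit the $O(h)$ term. A quadratic form that vanishes on this hyperplane factors as $(\sum f_jx_j)(\sum g_jx_j)$. The unknowns $\Pi_{ij}$ correspond exactly to the off-diagonal coefficients, so the unit diagonal forces $g_j=1/f_j$.

The reduced system therefore has a unique solution, and its coefficient matrix does not depend on $h$. For small $h$, the full system thus has the solution

$$
\Pi_{ij}=\cosh\log\frac{f_j}{f_{i-1}}-W_{i-1,j}+O(h),\qquad
\mathcal Q_P=\Big(\sum_{j=0}^nf_jx_j\Big)\Big(\sum_{j=0}^n\frac{x_j}{f_j}\Big)+O(h|\xi|^2). \tag{18}
$$

The rescaled matrix with entries $h^{(i+j)/2}P_{ij}$ tends to the diagonal matrix with entries $1+\cosh\log(f_j/f_{j-1})$. So $P\succ0$ for small $h$. By Lyapunov's theorem the gain is stabilizing, and $P$ is its cost-to-go matrix.

*Step 2: the optimal cost.* Let $P^\circ$ correspond to $f=(1,\dots,1)$. By (18), $\mathcal Q_{P^\circ}\ge-O(h)|\xi|^2\ge-O(\sqrt h)\,\ell$. Summing along optimal trajectories gives

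$$
P_\star\preceq P^\circ\preceq(1+O(\sqrt h))P_\star .
$$

Hence the eigenvalues of $P_\star^{-1}P$ tend to $\frac12\big(1+\cosh\log(f_j/f_{j-1})\big)$, and

$$
D\to\sum_{j=1}^n\big|\log(f_j/f_{j-1})\big|. \tag{19}
$$

*Step 3: one round.* We have $x^+-x=O(h|\xi|)$. So whenever $\tilde P-P$ stays bounded as $h\to0$,

$$
\mathcal Q_{\tilde P}=\mathcal Q_P+O(h|\xi|^2).
$$

This form is bounded, and its coefficient of $u^2$ is $1+O(h)$. Its minimum over $u$ is the quadratic form of $\mathcal R(\tilde P)-\tilde P$, which is therefore bounded too. By induction, $\mathcal R^{H-1}(P)-P$ is bounded for fixed $H$.

By Lemma 5, the next gain is obtained by minimizing over $x_0$ a form as in (18). This gives

$$
f_j^+=\tfrac12\big(f_j+1/f_j\big)+O(h).
$$

In the limit, every entry of the gain follows Heron's iteration for the square root of $1$.

*Step 4: the initial gain.* Choose $\log(f_j/f_{j-1})=\operatorname{arccosh}(2\kappa_j-1)$. By Step 2, $\kappa_j(K_0)\to\kappa_j$. Heron's map fixes $1$ and is increasing on $[1,\infty)$, so the limiting iterates keep the order $1=f_0\le f_1\le\dots\le f_n$.

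By (19), the limiting distance at each round is $\log f_n$. This quantity obeys $D_{k+1}=\log\cosh D_k$. ∎

*Proof of Corollary 4.* The upper bounds follow from Theorems 1 and 2 and from (4).

For the lower bounds, let $k=N^{\max}_\varepsilon$. The costs $P_{K_j}$ are nonincreasing in $j$, so (4) gives $D(K_k)\le2n\sqrt\varepsilon$ for every problem in the class. Apply Theorem 3 with numbers slightly smaller than the $\kappa_i$. Let $h\to0$, and then let those numbers increase to $\kappa_i$. The recursion started at $D_0=D$ must satisfy $D_k\le2n\sqrt\varepsilon$.

(i) The recursion has the closed form $\tanh(D_k/2)=\tanh(D/2)^{2^k}$. Since $n\sqrt\varepsilon\le\varepsilon^{1/4}$,

$$
2^k\log\coth(D/2)\ge\tfrac14\log(1/\varepsilon).
$$

For $D\ge1$ we have $\log\coth(D/2)\le4e^{-D}$. Hence $2^k\ge e^D\log(1/\varepsilon)/16$, which is the claimed bound.

(ii) Since $\log\cosh y\ge y-\log2$, we have $k\log2\ge D-2n\sqrt\varepsilon$. For $\kappa\ge2$ we have $D\ge1.76\,n$, while $2n\sqrt\varepsilon\le1.22\,n$. Thus $k\log2\ge0.3\,D\ge0.3\,n\log\kappa$. The same inequality gives $k\ge n\log_2\kappa-2n$, which together with Theorem 2 yields the leading constant. ∎
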